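# THE WORST-CASE COST OF FINDING THE STEADY STATE SELECTED BY A CONVEX GRADIENT SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** One reason for preferring timestepping to optimization is that it finds the steady state selected by the dynamics. We ask what this costs for the gradient system of a convex function on $\mathbb R^m$ with Lipschitz gradient. Here the selected steady state is a nonexpansive function of the initial value. If $R$ is the distance from the initial value to the set of minimizers, then one implicit Euler step with infinite timestep locates it with error at most $R$. We prove that, in the worst case, any fixed improvement on this trivial estimate is intractable. For each $\eta\in(0,1)$ and all large $m$, error $(1-\eta)R$ requires at least $2^{m^c}$ queries to the function, where $c>0$ is an absolute constant. This holds even for randomized methods that solve implicit equations and trust region subproblems exactly. The same accuracy is PSPACE-hard on an explicit family for which implicit Euler steps of every size can be computed in polynomial time. The hard problems have nonisolated minimizers and doubly exponential settling times, and both features are necessary for the query bound.

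**Key words.** gradient system, implicit Euler, lower bound, PSPACE, pseudo-transient continuation, steady state, trust region

**AMS subject classifications.** 65L05, 65K10, 65Y20, 68Q17

## 1. Introduction.

This work compares two tasks: finding some steady state of a gradient system, and finding the one that a given trajectory approaches. We consider

$$x'(t)=-\nabla f(x(t)),\qquad x(0)=x_0\in\mathbb R^m, \tag{1.1}$$

where $f$ is convex, $\nabla f$ is Lipschitz, and the set $S$ of minimizers is nonempty. We write $\|\cdot\|$ for the Euclidean norm, $P_C$ for projection onto a closed convex set $C$, and $R:=\|x_0-P_Sx_0\|$. The following facts are standard [3, 4].

**THEOREM 1.1.** *The distance between two solutions of (1.1) never increases, and each solution converges to a point $x^\infty\in S$. In particular, the map $x_0\mapsto x^\infty$ is nonexpansive, and*

$$\|x^\infty-P_Sx_0\|\le R. \tag{1.2}$$

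Computing $x^\infty$ is therefore a perfectly conditioned problem. There are no saddles or basin boundaries, and errors are never amplified.

The theory of gradient stability [25] identifies numerical methods that converge to some steady state. Higham [14] added the question of speed. He treated a Levenberg–Marquardt trust region algorithm as a linearized implicit Euler method, and showed that doubling the timestep gives very fast convergence to a nondegenerate minimizer. He also remarked that speed in reaching equilibrium conflicts with accuracy along the trajectory. Pseudo-transient continuation, analyzed by Kelley and Keyes [17], tries to reconcile the two. It gives up the transient but aims to keep the correct limit. The theory in [17] achieves this by requiring a sufficiently small initial timestep. One would like a timestep selection rule that finds the correct limit, at least roughly, at a cost comparable with that of optimization.

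We show that no such rule exists, even for convex $f$. The point $P_Sx_0$ is the result of one implicit Euler step with infinite timestep, so (1.2) is available at the cost of one convex optimization. Now fix any $\eta\in(0,1)$.

* Achieving error $(1-\eta)R$ requires, in the worst case, at least $2^{m^c}$ queries to $f$ for large $m$ (Theorem 3.5). The method may be randomized, and a query may be an exact implicit step of any size or an exact minimization over a trust region.
* Achieving error $(1-\eta)R$ is PSPACE-hard, under polynomial-time Turing reductions, on a family whose implicit Euler steps can be computed in polynomial time (Theorem 3.6).

The threshold between trivial and intractable accuracy is thus exactly $R$. These are worst-case statements with no restriction on the settling time. Section 4 shows that the query bound fails if that time is only exponential in a power of $m$.

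Several hardness results for path following are known. Kawamura [16] proved that Lipschitz ODEs are PSPACE-complete, but that result concerns exponentially small errors. Predicting the outcome of homotopy methods [9] or of online gradient descent with varying losses [6] is PSPACE-hard, and finding stationary points of nonconvex functions is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [8]. We know of no earlier hardness result at constant accuracy for an autonomous convex gradient flow.

On the geometric side, Manselli and Pucci [18] bounded the length of the trajectory by $2^{O(m\log m)}R$. Gupta, Balakrishnan, and Ramdas [12] give further bounds, including examples of length $\Omega(\sqrt m)R$. We also recall informal reports of exponentially long examples, attributed to Angel, Merchán, and Nazarov, and we claim no novelty for exponential length. Length alone does not make a limit hard to find, since a long trajectory may end at a unique minimizer. Our task is to make exponentially many tiny motions add up to a displacement of nearly $R$, in a direction that sampling cannot reveal.

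The construction borrows several ideas. Convex functions are built from nested sets in, for example, [2]. Our clock is related to the quasi-helices of Kahane [15] and Assouad [1], and uses the nearly orthogonal vectors of [7]. The computation follows the interactive proof for PSPACE of Shamir [23] and Shen [24]. The answer is hidden by secret sharing [22] repeated along a tree, as in [20]. One estimate uses a moving comparison point, as in online learning [26].

Section 2 defines the class of methods. Section 3.1 gives the construction, section 3.2 explains it informally, and section 3.3 proves the main theorems. Section 4 compares them with what timestepping can achieve. A geometric lemma is proved in the appendix.

## 2. Numerical methods.

The implicit Euler step from $x$ is the unique solution $x^+$ of

$$x^+=x-\Delta t\,\nabla f(x^+). \tag{2.1}$$

It tends to $P_Sx$ as $\Delta t\to\infty$ [3], and we take this as its meaning for $\Delta t=\infty$. Practical methods approximate (2.1) with one or more Newton iterations. For a lower bound we can be more generous.

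**DEFINITION 2.1.** A *query* is a rule $\mathcal Q$ that assigns a nonempty finite set $\mathcal Q(f)\subset\mathbb R^m$ to each function under consideration, in such a way that $\mathcal Q(\tilde f)=\mathcal Q(f)$ whenever $\tilde f=f$ on a neighborhood of $\mathcal Q(f)$. The reply consists of these points and the germ of $f$ at each of them. The *cost* is the number of points. A *method* makes queries and then outputs a point $\widehat x$. Its choices may depend on all earlier replies and on random numbers.

Evaluating $f$ at a chosen point, together with all derivatives that exist there, is a query of cost one. So is (2.1), for any $\Delta t\in(0,\infty]$. For any closed convex $\psi$, one may ask for the minimizer of $f+\psi$ nearest to a given point, when minimizers exist. This is a query of cost one because local optimality implies global optimality. It covers exact line searches and exact minimization of $f$ over a trust region. A step of an $s$-stage Runge–Kutta method with uniquely solvable stage equations costs at most $s$. No restriction is placed on error control or timestep selection.

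## 3. A family of gradient systems.

### 3.1. The construction.

We first show that a gradient system can imitate successive projections onto nested convex sets, while any one point carries information about only three of the sets.

Let $C_0\supseteq C_1\supseteq\dots\supseteq C_K$ be nonempty compact convex subsets of $\{\|x\|\le3\}$, and let $0<\theta<1$. Put $\sigma=\theta^2/K^2$ and $W=16/\sigma$, and define

$$d_j(u)=\operatorname{dist}(u,C_j)-(K-j)\sigma,\qquad \varphi_j=W^{-j}d_j,\qquad F=\max_{1\le j\le K}\varphi_j,$$

$$f(x)=\min_u\Big\{F(u)+\tfrac12\|u-x\|^2\Big\}. \tag{3.1}$$

Let $u(x)$ be the minimizer in (3.1). By the standard properties of the Moreau envelope [3], $f$ is convex, $u(\cdot)$ is continuous, and $\nabla f(x)=x-u(x)\in\partial F(u(x))$ is $1$-Lipschitz. Since $F\ge W^{-K}\operatorname{dist}(\cdot,C_K)$ and $F=0$ on $C_K$, we have $S=C_K$. The *index* of $x$ is the least $j\ge1$ with $d_j(u(x))\ge0$.

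**LEMMA 3.1.** (a) *Let $x_0\in C_0$ and $x_j=P_{C_j}x_{j-1}$. Then the limit of (1.1) satisfies $\|x^\infty-x_K\|\le2\theta$.*

(b) *Suppose that $x$ has index $j$. Let $\tilde f$ be built with the same $K$ and $\theta$ from a chain that has $\tilde C_i=C_i$ for $|i-j|\le1$. Then $\tilde f=f$ near $x$, and $x$ also has index $j$ for $\tilde f$.*

*Proof.* For $i>j$ we have $d_j+\sigma\le d_i\le d_j+7$. If $d_j(u)\ge\sigma$, then $d_i(u)\le(8/\sigma)d_j(u)$. Hence

$$d_j(u)\ge\sigma\quad\Longrightarrow\quad\varphi_j(u)>\varphi_i(u)\ \text{ for all } i>j. \tag{3.2}$$

We begin with (b). At $u=u(x)$ we have $\varphi_i<0\le\varphi_j$ for $i<j$, and $\varphi_i<\varphi_{j+1}$ for $i>j+1$ by (3.2). So $F=\max(\varphi_j,\varphi_{j+1})$ near $u$, with the second term omitted if $j=K$. Since $\tilde d_i$ increases with $i$, the least $i$ with $\tilde d_i(u)\ge0$ is again $j$. Thus $\tilde F=F$ near $u$. For $x'$ near $x$, the point $u(x')$ is then a local, and hence global, minimizer in the definition of $\tilde f(x')$. This proves (b).

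For (a), we construct a polygonal solution of $\xi'\in-\partial F(\xi)$ with vertices $a_0=x_0,a_1,\dots,a_K$. Assume inductively that $\varphi_j(a_{j-1})\ge\varphi_i(a_{j-1})$ for $i<j$, and let $b=P_{C_j}a_{j-1}$. The same inequalities hold at $b$, where $\varphi_i(b)=-W^{-i}(K-i)\sigma$ for $i\le j$. On the segment from $a_{j-1}$ to $b$, the function $\varphi_j$ is affine and each $\varphi_i$ is convex. So the inequalities hold on the whole segment.

If $j=K$, set $a_K=b$. Otherwise let $a_j$ be the first point of the segment at which $\max_{i>j}\varphi_i\ge\varphi_j$. It exists because $\varphi_j(b)\le0\le\varphi_K(b)$. Before $a_j$ we have $F=\varphi_j$, so motion along the segment at speed $W^{-j}$ solves the inclusion. For $j<K$, (3.2) gives $d_j(a_j)<\sigma$, and therefore $\|a_j-b\|\le K\sigma$.

To continue the induction we need $\varphi_{j+1}(a_j)\ge\varphi_j(a_j)$. If $d_j(a_j)<0$, this follows from $d_{j+1}>d_j$ and $W>1$. If $d_j(a_j)\ge0$, then (3.2) shows that $\varphi_{j+1}(a_j)=\max_{i>j}\varphi_i(a_j)$, and it follows from the choice of $a_j$.

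After reaching $a_K\in S$, the solution $\xi$ stays there. Projections are nonexpansive, so $\|a_K-x_K\|\le K^2\sigma\le\theta$. Also $\int_0^\infty\|\xi'\|^2dt=F(x_0)\le6/W\le\theta^2$. Write $g=\nabla f(x(t))$ and $\gamma=-\xi'(t)$. Since $g\in\partial F(x-g)$ and $\partial F$ is monotone,

$$\frac{d}{dt}\tfrac12\|x-\xi\|^2=-\langle g-\gamma,\,x-g-\xi\rangle-\langle g-\gamma,g\rangle\le\tfrac14\|\gamma\|^2 .$$

Hence $\|x(t)-\xi(t)\|\le\theta$ for all $t$, which proves (a). ∎

The second ingredient is a clock. Its ticks behave almost like $N$ orthogonal steps of length $N^{-1/2}$, although the dimension is only polylogarithmic in $N$. To *separate* over a polytope means to confirm that a given rational point belongs to it, or else to return a violated defining inequality.

**LEMMA 3.2.** *Let $\theta\le1/4$ be a power of $1/2$, and let $N=2^h$ with $h\ge2$ even. For some $M=O(h^9\theta^{-6})$ there are polytopes $Z_0\supseteq\dots\supseteq Z_N$ in $\{z\in\mathbb R^M:\|z\|\le2\}$ and points $p_k\in Z_k$ such that, with $v_k=p_k-p_{k-1}$,*

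$$\langle v_k,z-p_k\rangle\ge0\ \text{ on } Z_k,\qquad \frac{1-3\theta}{N}\le\|v_k\|^2\le\frac1N,\qquad\|p_N-p_0\|\le1+\theta. \tag{3.3}$$

*The points and defining inequalities are rational. Their encoding lengths, and the time needed to compute $p_k$ or to separate over $Z_k$, are polynomial in $h$, $1/\theta$, and the input length.*

The proof is in Appendix A.

The third ingredient describes the computation. Let $\mathbb F$ be a field with $q$ elements, and let $\mathcal P$ be the set of the $q^4$ polynomials over $\mathbb F$ of degree at most three. A *claim tree* of depth $n$ assigns a value $c(w)\in\mathbb F$ to each word $w$ over $\mathbb F$ of length at most $n$. To each word of length less than $n$ it also assigns a polynomial $g_w\in\mathcal P$ and a map $T_w:\mathcal P\to\mathbb F$, with

$$c(wr)=g_w(r)\quad(r\in\mathbb F),\qquad c(w)=T_w(g_w). \tag{3.4}$$

Words of length $n$ are *leaves*. Our function will use only the maps $T_w$ and the leaf values, but its steady state will reveal the root value $c(\emptyset)$.

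**CONSTRUCTION 3.3.** Let $\theta\le1/16$ be a power of $1/4$, let $q\ge4n/\theta$ be a power of two, and take a claim tree of depth $n$. Put $A=q^{10}$ and $N=A^n$, and take the clock of Lemma 3.2.

1. *Registers.* Let $\mu_0\in\mathbb R^{\mathbb F}$ and $\mu_1,\dots,\mu_n\in\mathbb R^{\mathcal P}$ each range over the nonnegative vectors with sum at most one. We regard them as measures. Let $Y$ be the set of all
$$y=(\mu_0,\rho_1\mu_1,\dots,\rho_n\mu_n),\qquad\rho_i=q^{4-5i}.$$
Note that $\rho_i^2=q^{-2}A^{1-i}$.

2. *Schedule.* Number the elements of $\mathbb F$ from $0$ to $q-1$. For $1\le k\le N$, write $k-1$ with $n$ digits in base $A$, most significant first. Reducing the digits modulo $q$ gives the leaf $r_1\cdots r_n$ of tick $k$. Put $w_i=r_1\cdots r_i$.

3. *Score.* With $c_n=c(w_n)$, define
$$\chi_k(y)=\theta+\min\Big\{1,\ \min_{c_0,\dots,c_{n-1}\in\mathbb F}\Big[\mu_0(c_0)+\sum_{i=1}^n\mu_i\{g:\ g(r_i)=c_i,\ T_{w_{i-1}}(g)\ne c_{i-1}\}\Big]\Big\}. \tag{3.5}$$

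4. *Sets.* Let $\beta_k(z)=\langle v_k,p_k-z\rangle/\|v_k\|^2$. Put $L=\theta^{-2}$ and $\lambda_l=\theta^{-1}-l\theta$. For $1\le k\le N$ and $1\le l\le L$, define
$$C_{k,l}=\{(z,y)\in Z_{k-1}\times Y:\ \beta_k(z)\le\lambda_l\,\chi_k(y)\}. \tag{3.6}$$

5. *Function.* List these $K=NL$ sets in lexicographic order after $C_0=Z_0\times Y$. Define $f$ by (3.1), and let $x_0=(p_0,0)$.

The score is concave and is $1$-Lipschitz in each $\mu_i$ for the $\ell^1$ norm. On $Y$ it lies between $\theta$ and $1+\theta$. Hence the sets (3.6) are convex and decrease with $l$. Since $\lambda_L=0$, (3.3) gives $C_{k,L}\supseteq Z_k\times Y\supseteq C_{k+1,1}$. All the sets lie in the ball of radius three, so Lemma 3.1 applies. The last set $S=C_{N,L}$ does not depend on the tree, and it contains $(p_N,0)$. Thus

$$R\le1+\theta. \tag{3.7}$$

### 3.2. Motivation for the analysis.

This subsection is heuristic and is not used in the proofs.

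During tick $k$, the constraint (3.6) closes in small increments, like a door. It pushes $z$ from $p_{k-1}$ to $p_k$ and deflects $y$ by about $(2N)^{-1}\nabla\log\chi_k$. Once the door has closed, no later set records what $\chi_k$ was. A large step passes over the tick and misses the deflection.

Think of $\mu_0$ as a claim about the root value, and of $\mu_i$ as the polynomial offered in round $i$ to support it. The score measures how much of the claim survives the challenges $r_1,\dots,r_n$ and a final comparison with the leaf. The weights $\rho_i$ separate the time scales. Register $i$ is light enough to adapt to $r_1,\dots,r_{i-1}$, but too heavy to respond to $r_i$. It must therefore commit to a polynomial before seeing the challenge, as the prover must in an interactive proof. A false polynomial agrees with the true one in at most three places, so on average only the true claim scores.

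If $s(t)$ is the mass on the true root value after a fraction $t$ of the ticks, we therefore expect $s'\approx1/(2s)$. This gives $s(1)\approx1$, which is the largest displacement that (1.2) permits.

### 3.3. Analysis of the steady state.

For $c\in\mathbb F$, let $x^{(c)}$ be the point at which $z=p_N$, the measure $\mu_0$ is the unit mass at $c$, and all other registers vanish.

**LEMMA 3.4.** *In Construction 3.3, $\ \|x^\infty-x^{(c(\emptyset))}\|\le7\theta^{1/8}$.*

*Proof.* We follow the successive projections of Lemma 3.1(a).

*Step 1: one projection.* Fix $k$, and denote the point $(p_k-\beta v_k,y)$ by $(\beta,y)$. Suppose that, just before projection onto $C_{k,l}$, the current point has this form with

$$y\in Y,\qquad 0\le\beta\le\min\{1,\lambda_{l-1}\chi_k(y)\}.$$

This holds for $l=1$ if the tick starts at $z=p_{k-1}$, since $\lambda_0\chi_k\ge1$.

Project onto the larger set obtained by deleting the condition $z\in Z_{k-1}$ from (3.6). The clock moves only along $v_k$, and the result $(\beta^+,y^+)$ satisfies

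$$\beta^+=\min\{\beta,\lambda_l\chi_k(y^+)\}\in[0,1]. \tag{3.8}$$

The segment $[p_{k-1},p_k]$ lies in $Z_{k-1}$, so this point is also the projection onto $C_{k,l}$. The supposition therefore persists. Because $\lambda_L=0$, the tick ends at a point $(p_k,y_k)$. We put $y_0=0$.

Let $\Delta=\beta-\beta^+$ and $\omega=\|v_k\|^2\Delta\beta^+$. Lowering $\beta$ by $\theta\chi_k(y)$ with $y$ fixed would reach the larger set, so $0\le\Delta\le2\theta$. For any $\bar y\in Y$, the point

$$\big(\beta^++\lambda_l(\chi_k(\bar y)-\chi_k(y^+)),\ \bar y\big)$$

also belongs to that set. Use it in the variational inequality for the projection. Since (3.8) gives $\Delta\lambda_l=\Delta\beta^+/\chi_k(y^+)$, we obtain

$$\langle y^+-y,\ \bar y-y^+\rangle\ \ge\ \omega\Big(\frac{\chi_k(\bar y)}{\chi_k(y^+)}-1\Big). \tag{3.9}$$

During one tick $\beta$ falls from one to zero, so $\sum(2\Delta\beta^++\Delta^2)=1$ and $\sum\Delta^2\le2\theta$. With (3.3), this gives

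$$\frac{1-5\theta}{N}\le\sum_{\text{tick }k}2\omega\le\frac1N. \tag{3.10}$$

Every $C_{k,l}$ contains the point with $z=p_k$ and $y=0$, so the distance to that point does not increase during the tick. By induction on $k$,

$$\|y\|^2\le k/N\quad\text{throughout tick }k. \tag{3.11}$$

*Step 2: the registers move slowly.* Fix $i\ge1$. In (3.9), take $\bar y$ to be $y^+$ with register $i$ restored to its old value. Then

$$\rho_i^2\|\mu_i^+-\mu_i\|^2\le(\omega/\theta)\,\|\mu_i^+-\mu_i\|_1 .$$

The register has $q^4$ entries, so $\|\mu_i^+-\mu_i\|_1\le q^4\omega/(\theta\rho_i^2)$.

Divide the ticks into consecutive groups of $qA^{n-i}$, called *$i$-cycles*. Within an $i$-cycle, $w_{i-1}$ is fixed and $r_i$ takes every value equally often. By (3.10), the total $\ell^1$ variation of $\mu_i$ over an $i$-cycle is at most

$$qA^{n-i}\cdot\frac{q^4}{2N\theta\rho_i^2}=\frac1{2\theta q^3}\le\frac1q. \tag{3.12}$$

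*Step 3: an upper bound on the score.* For tick $k$, let

$$E_{k,i}=\{g\in\mathcal P:\ g\ne g_{w_{i-1}},\ g(r_i)=g_{w_{i-1}}(r_i)\}.$$

Put $\varepsilon_k=\sum_{i=1}^n\max\mu_i(E_{k,i})$, where each maximum is over the points visited during that tick. Choose $c_i=c(w_i)$ in (3.5). By (3.4) and (3.11),

$$\chi_k(y)\le X_k:=\sqrt{k/N}+\theta+\varepsilon_k\quad\text{throughout tick }k. \tag{3.13}$$

Within an $i$-cycle, a fixed polynomial belongs to $E_{k,i}$ for at most three values of $r_i$. So the measure $\mu_i$ at the start of the cycle gives these sets average mass at most $3/q$. Allowing for the variation (3.12), we find that

$$\frac1N\sum_{k=1}^N\varepsilon_k\le\frac{4n}{q}\le\theta. \tag{3.14}$$

*Step 4: comparison with the true claims.* Let $y_k^*\in Y$ have unit mass at $c(\emptyset)$ in register $0$, and unit mass at $g_{w_{i-1}}$ in register $i$. We claim that $\chi_k(y_k^*)=1+\theta$. Given $c_0,\dots,c_n$ in (3.5), take the least $i$ with $c_i=c(w_i)$. If $i=0$, the first term in the bracket equals one. Otherwise (3.4) shows that the $i$th summand equals one. This proves the claim.

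Apply (3.9) with $\bar y=y_k^*$, and use $\|y-\bar y\|^2-\|y^+-\bar y\|^2\ge2\langle y^+-y,\bar y-y^+\rangle$. Summing over the tick, with (3.10) and (3.13), gives

$$\|y_{k-1}-y_k^*\|^2-\|y_k-y_k^*\|^2\ge\frac1N\Big(\frac{1-5\theta}{X_k}-1\Big).$$

As $k$ increases, register $i\ge1$ of $y_k^*$ changes fewer than $A^{i-1}$ times. Each change alters the squared distance to any point of $Y$ by at most $2\rho_i^2$. The changes therefore contribute at most $2n/q^2$ in total. Also $\|y_0-y_1^*\|^2\le1+n/q^2$. Since $3n/q^2\le\theta$, summing over $k$ yields

$$\|y_N-y_N^*\|^2\le2+\theta-\frac{1-5\theta}{N}\sum_{k=1}^N\frac1{X_k}. \tag{3.15}$$

The number $\sqrt\theta N$ is an integer, and for $k\ge\sqrt\theta N$ we have $1/X_k\ge(k/N)^{-1/2}-(\theta+\varepsilon_k)/\sqrt\theta$. Discarding the earlier terms and using (3.14),

$$\frac1N\sum_{k=1}^N\frac1{X_k}\ge\int_{\sqrt\theta}^1t^{-1/2}\,dt-2\sqrt\theta\ \ge\ 2-4\theta^{1/4}.$$

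Thus (3.15) is at most $11\theta+4\theta^{1/4}\le16\theta^{1/4}$. Finally, $(p_N,y_N^*)$ lies within $\sqrt n/q\le\theta$ of $x^{(c(\emptyset))}$, and $x^\infty$ lies within $2\theta$ of $(p_N,y_N)$ by Lemma 3.1(a). The three errors sum to at most $7\theta^{1/8}$. ∎

Given $\eta\in(0,1)$, from now on let $\theta$ be the largest power of $1/4$ not exceeding $(\eta/16)^8$. For a point $\widehat x$, define the list

$$\mathcal L(\widehat x)=\{c\in\mathbb F:\ \|\widehat x-x^{(c)}\|\le1-\eta/2\}.$$

The mean squared distance from any point to $J$ orthonormal vectors is at least $1-1/J$. Combining this with Lemma 3.4 and (3.7), we have

$$|\mathcal L(\widehat x)|\le2/\eta,\qquad\text{and}\qquad\|\widehat x-x^\infty\|\le(1-\eta)R\ \Longrightarrow\ c(\emptyset)\in\mathcal L(\widehat x). \tag{3.16}$$

**THEOREM 3.5.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $\eta\in(0,1)$, and $m\ge(2n/\eta)^C$. Then there are a point $x_0\in\mathbb R^m$ and a finite family of convex functions on $\mathbb R^m$, with $1$-Lipschitz gradients and a common set of minimizers, such that every randomized method whose total cost is always less than $2^{n-1}$ satisfies*

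$$\Pr\big\{\|\widehat x-x^\infty\|\le(1-\eta)R\big\}\le\eta$$

*on at least one member of the family.*

*Proof.* Use the least admissible $q$ in Construction 3.3. The sets lie in dimension $M+q+nq^4$, with $h=10n\log_2q$ in Lemma 3.2. This is at most $(2n/\eta)^C$ for a suitable $C$. We regard the sets as subsets of $\mathbb R^m$ when forming (3.1).

Let every $T_w$ extract the coefficient of the linear term. Generate a random tree by taking $c(\emptyset)$ uniform and setting $g_w(r)=c(w)r+b_w$. Here the $b_w$ are uniform in $\mathbb F$, and independent of each other and of $c(\emptyset)$.

Consider a node $w$ at height $j$ above the leaves, and a fixed set of fewer than $2^j$ leaves below it. We claim that the law of their values, given $c(w)$, does not depend on $c(w)$. This is trivial for $j=0$. For $j>0$, at most one child of $w$ has $2^{j-1}$ or more of these leaves below it. Given the values of the children, the subtrees are independent. By induction, the laws contributed by the other children do not depend on their values. The exceptional child, if there is one, has value $c(w)r+b_w$, which is uniform whatever $c(w)$ may be. This proves the claim.

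Now fix the method's random numbers and run it on a tree. Each point in a reply has an index. The three sets in Lemma 3.1(b) belong to at most two ticks, and so depend on at most two leaf values. Let $\Lambda$ collect these leaves over the whole run, so that $|\Lambda|<2^n$.

Take a second tree with the same values on $\Lambda$. By Lemma 3.1(b), Definition 2.1, and induction over the queries, it produces the same replies and the same indices. It therefore produces the same $\Lambda$ and the same output. The trees are thus partitioned into classes, each specified by the values of fewer than $2^n$ leaves, and the output is constant on each class. By the claim, membership of any class is independent of $c(\emptyset)$.

Hence $\widehat x$ is independent of $c(\emptyset)$. By (3.16), the probability of success is at most $2/(\eta q)\le\eta$. Averaging over the random numbers, and then choosing a tree with the least probability of success, completes the proof. ∎

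The next theorem shows that the difficulty remains when a complete description of $f$ is supplied. A *floating point* timestep has the form $a2^j$, where the positive rational $a$ and the integer $j$ are written in binary.

**THEOREM 3.6.** *Fix $\eta\in(0,1)$. There is a family of problems (1.1), indexed by binary strings $\Gamma$, in which each $f$ is convex with $1$-Lipschitz gradient and the following statements hold.*

(a) *The dimension is polynomial in the length of $\Gamma$, and $x_0$ is computable in polynomial time. Given $\Gamma$, a rational point $x$, and a floating point or infinite timestep, both $\nabla f(x)$ and the step (2.1) can be computed to within $2^{-b}$ in time polynomial in $b$ and the input length.*

(b) *Given $\Gamma$, finding a rational point within $(1-\eta)R$ of $x^\infty$ is PSPACE-hard under polynomial-time Turing reductions.*

*Proof.* By decreasing $\eta$, we may assume that it is rational. Put $J=\lfloor2/\eta\rfloor$ and fix $\kappa$ with $2^\kappa\ge2J$. The string $\Gamma$ encodes a prenex quantified Boolean formula $\Phi(s)$ with free variables $s_1,\dots,s_\kappa$.

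*The tree.* We use the arithmetization of [23, 24]. By adding innermost existential variables, put the quantifier-free part into conjunctive normal form with each variable occurring at most three times. For the occurrence bound, replace the occurrences of a variable by fresh copies, and link the variable and its copies by a cycle of implications.

Let $\mathbb F$ have $q$ elements, where $q$ is the least power of two with $q\ge\max\{4n/\theta,2^{2^\kappa}\}$ and $n$ is the number of operators below. Choose $\zeta$ with $\mathbb F=\mathbb F_2(\zeta)$. Represent each clause by $1-\prod(1-\text{literal})$, and let $P_n$ be the product over the clauses. It has degree at most three in each variable.

Write $P^0$ and $P^1$ for the results of setting a variable $X$ equal to $0$ and $1$ in $P$. We use four operators, which send $P$ to

$$(1-X)P^0+XP^1,\qquad P^0P^1,\qquad P^0+P^1-P^0P^1,\qquad P^0+\zeta^{2^{i-1}}P^1.$$

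The first linearizes $X$ without changing values at Boolean points. The second and third represent $\forall$ and $\exists$. Eliminate the quantified variables from the inside outward, linearizing every variable before each elimination. Then eliminate each $s_i$ with the fourth operator. This gives polynomially many polynomials $P_n,P_{n-1},\dots,P_0$, all of degree at most three in each variable. The last is the constant

$$P_0=\sum_{s=0}^{2^\kappa-1}\zeta^s\,\Phi(s),$$

where $s$ is read in binary. These powers of $\zeta$ are linearly independent over $\mathbb F_2$, so $P_0$ determines the truth table of $\Phi$.

Let $X_{(i)}$ be the variable acted on in passing from $P_i$ to $P_{i-1}$. For $w=r_1\cdots r_i$, start from the zero assignment and successively set $X_{(1)}=r_1,\dots,X_{(i)}=r_i$, overwriting earlier values where necessary. Let $c(w)$ be the value of $P_i$ at this assignment. Then $r\mapsto c(wr)$ is a polynomial $g_w\in\mathcal P$. The relevant operator expresses $c(w)$ through $g_w(0)$, $g_w(1)$, and the assignment, and this formula defines $T_w$. We obtain a claim tree with $c(\emptyset)=P_0$, whose leaf values and maps $T_w$ are computable in polynomial time. Apply Construction 3.3.

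*Proof of* (b). By (3.16), a point within $(1-\eta)R$ of $x^\infty$ yields at most $J$ candidate truth tables for $\Phi$, one of which is correct. We finish with a pruning argument of the kind used in enumerative counting [5].

Let $\Psi$ be a closed prenex formula. Deciding its truth is PSPACE-complete. For $a\in\{0,1\}^i$, let $\Psi_a$ be the formula obtained by fixing its first $i$ variables. We maintain at most $J$ strings of length $i$, together with a table that gives the truth of $\Psi$ from the true values of the corresponding $\Psi_a$. Initially we hold only the empty string.

The one-bit extensions of the current strings give at most $2J$ formulas with a common quantifier prefix. Combine them into one formula $\Phi(s)$ of size $O(|\Psi|)$, using $s$ as a selector and repeating formulas if necessary. Obtain at most $J$ candidates for its truth table. Any $J$ distinct binary vectors can be distinguished by fewer than $J$ positions. The true values at such positions identify the correct candidate, and hence determine $\Psi$. Retain the corresponding strings and update the table. (If there is only one candidate, we are finished.) Once all variables are fixed, evaluate the retained formulas directly. This decides $\Psi$ in polynomial time.

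*Proof of* (a). We use the ellipsoid method in the following form [10, Chapters 4 and 6]. Suppose that a convex function can be evaluated to any precision in polynomial time. Then it can be minimized to within $2^{-b}$ in polynomial time over a ball, or over a rational polytope that has inequalities of polynomial encoding length and admits polynomial-time separation.

The constraint in (3.6) is a family of linear inequalities, and the most violated one is found by dynamic programming over $c_0,\dots,c_n$. With Lemma 3.2, we can therefore separate over any $C_j$. Hence we can approximate $d_j$ and $P_{C_j}$ in polynomial time. This settles the case $\Delta t=\infty$.

For finite $\Delta t$, put $\tau=1+\Delta t$ and let $u$ minimize $H(u)=\tau F(u)+\frac12\|u-x\|^2$. Then $x^+=(x+\Delta t\,u)/\tau$. The gradient is obtained from the case $\tau=1$. It thus suffices to approximate $u$.

Take an integer $B\ge\|x\|+3$, so that $\operatorname{dist}(x,C_K)\le B$, and put $G=4^{b+2}B^2/\sigma$. If $\tau W^{-K}>G$, then $(x-P_{C_K}x)/\tau$ is a subgradient of $F$ at $P_{C_K}x$, and so $u=P_{C_K}x$.

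Otherwise, form $H'\le H$ by replacing $F$ with the maximum of zero and those $\varphi_j$ for which $G^{-1}\le\tau W^{-j}\le WG$. There are $O(\log G)$ such terms. Since $W$ is a power of two, they can be found by arithmetic on exponents. Let $u'$ minimize $H'$. Then $H'(u')\le H'(P_{C_K}x)\le B^2/2$, so $\|u'-x\|\le B$ and every $d_j(u')\le2B$.

Each term discarded for having a small weight satisfies $\tau\varphi_j(u')\le2B/G$. If any term was discarded for having a large weight, then the first retained index $j_0$ has $\tau W^{-j_0}>G$. In that case $d_{j_0}(u')\le B^2/(2G)<\sigma$, so all earlier terms are negative at $u'$. Therefore

$$H(u')\le H'(u')+2B/G\le\min H+2B/G.$$

By strong convexity, $\|u'-u\|\le2^{-b-1}$. Finally, $H'$ is strongly convex and can be evaluated in polynomial time, so the ellipsoid method approximates $u'$ to the required accuracy. ∎

Some comments on these theorems are in order.

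1. Taking $n=\lfloor\eta m^{1/C}/2\rfloor$ in Theorem 3.5 gives the bound $2^{m^c}$ quoted in section 1. The improvement $\eta$ may even decay like a small negative power of $m$. We have not tried to optimize the exponent.
2. The accuracy threshold is sharp. By (1.2), error $R$ is achieved with one query in Theorem 3.5. In Theorem 3.6, error $R+2^{-b}$ is achieved in polynomial time.
3. In Theorem 3.5 the method may be told the entire set $S$ in advance. All of the cost lies in determining which minimizer is selected. Nonisolated minimizers are essential, since otherwise $x^\infty=P_Sx_0$.
4. The functions are specially constructed, and we claim no smoothness beyond a Lipschitz gradient. The theorems say nothing about typical problems.

## 4. Timestepping.

Higham [14] contrasts two ways of driving an algorithm: through the timestep and through the trust region radius. Each gives an upper bound that limits how far Theorem 3.5 can be strengthened. Both bounds are simple adaptations of known estimates, and we include them for context. Part (a) uses the error estimate of Nochetto, Savaré, and Verdi [21]. Part (b) applies the idea of Moreau's catching-up algorithm [19] to the ball iteration studied in [11].

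**PROPOSITION 4.1.** *Let $f$ be convex with $1$-Lipschitz gradient, and let $S\neq\emptyset$.*

(a) *For $0<\epsilon\le1$, the implicit Euler method with timesteps $h_k=\epsilon(1+\epsilon)^{k-1}$ satisfies $\|x_k-x(t_k)\|\le2\epsilon R$ for all $k$, where $t_k=(1+\epsilon)^k-1$.*

(b) *Let $x_{k+1}$ be the minimizer of $f$ over $\{\|x-x_k\|\le\delta\}$ that is nearest to $x_k$. After at most $1+R^2/\delta^2$ steps, the iteration reaches a minimizer within $\sqrt{2\delta\ell}$ of $x^\infty$, where $\ell$ is the length of the trajectory.*

*Proof.* (a) Put $g_k=\nabla f(x_k)$, and let $X(t)$ interpolate the iterates linearly. On $(t_{k-1},t_k)$, convexity gives

$$\frac d{dt}\tfrac12\|X-x\|^2\le f(X)-f(x_k)-\langle g_k,X-x_k\rangle\le\tfrac12(t_k-t)\big(\|g_{k-1}\|^2-\|g_k\|^2\big).$$

Integrating and summing by parts, with $\|g_0\|\le R$, we obtain

$$\|x_k-x(t_k)\|^2\le\tfrac12\epsilon^2R^2+\tfrac32\epsilon\sum_jh_j^2\|g_j\|^2.$$

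Normalize $f$ so that $\min f=0$. Convexity also gives $\sum_{j>i}h_j\|g_j\|^2\le f(x_i)$ and $\sum_{i\ge1}h_if(x_i)\le R^2/2$. Since $h_j=\epsilon(1+t_{j-1})$,

$$\sum_jh_j^2\|g_j\|^2\le\epsilon\Big(f(x_0)+\sum_{i\ge1}h_if(x_i)\Big)\le\epsilon R^2,$$

and (a) follows.

(b) The point $x_{k+1}$ is the projection of $x_k$ onto $\{f\le f(x_{k+1})\}$. Each step that does not reach $S$ has length $\delta$, and so reduces the squared distance to $P_Sx_0$ by at least $\delta^2$. This bounds the number of steps.

Let $\xi_k$ be the first point of the trajectory, or its limit, at which $f=f(x_k)$. Between $\xi_k$ and $\xi_{k+1}$, the distance to $x_{k+1}$ does not increase. Also $\langle\xi_{k+1}-x_{k+1},x_k-x_{k+1}\rangle\le0$. Hence

$$\|\xi_{k+1}-x_{k+1}\|^2\le\|\xi_k-x_{k+1}\|^2\le\|\xi_k-x_k\|^2+2\delta\|\xi_k-\xi_{k+1}\|.$$

Summing over $k$ proves (b). ∎

Suppose that the trajectory comes within $\epsilon R$ of its limit by time $T$. By part (a), $O(\epsilon^{-1}\log(2+T))$ implicit steps give error $3\epsilon R$, in any dimension. Geometric growth of the timestep, as in [14] but with a ratio near one, therefore keeps the fully implicit method close to the correct limit. It follows that any family with the cost found in Theorem 3.5 must have settling times that are doubly exponential in a power of $m$. Our theorems show that no adaptive strategy can skip the intervening time scales in general.

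Part (b) and the length bound of [18] give error $\epsilon R$ at cost $2^{O(m\log m)}\epsilon^{-4}$, whatever the settling time. For each fixed relative accuracy in $(0,1)$, the worst-case query cost therefore lies between $2^{m^c}$ and $2^{O(m\log m)}$ for large $m$. We leave open the correct power of $m$, and whether the same difficulty occurs for convex functions given by short semialgebraic formulas.

## Appendix A. The clock lemma.

*Proof of Lemma 3.2.* Put $\delta=\theta/(4h)$. For $0\le\ell\le h$, divide $\{1,\dots,N\}$ into $2^\ell$ equal consecutive *blocks* of level $\ell$.

*Nearly orthogonal vectors.* For $\ell<h$, let $Q_\ell$ be the least power of two such that $Q_\ell\ge8h/\delta^3$ and $2^\ell Q_\ell$ is a perfect square. Level $\ell$ has its own coordinate space, consisting of $Q_\ell\times Q_\ell$ arrays indexed by pairs from the field with $Q_\ell$ elements. Let $\mathbb R^M$ be the orthogonal sum of these spaces and two further coordinate directions, with unit vectors $e$ and $e'$. Then $M=O(h^9\theta^{-6})$.

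For a block $I$ of level $\ell<h$, let $\pi_I$ be the polynomial whose coefficients are the binary digits of the position of $I$ in its level. Let $u_I$ be $(2^\ell/Q_\ell)^{1/2}$ times the indicator of the graph of $\pi_I$. It has one nonzero entry in each row. Distinct graphs share at most $h$ points, so distinct blocks of level $\ell$ satisfy

$$\|u_I\|^2=2^\ell,\qquad0\le\langle u_I,u_J\rangle\le2^\ell\delta. \tag{A.1}$$

*The points.* For any block $I$, put

$$a_I=e+\sum_{J\supsetneq I}\pm u_J,$$

with the plus sign when $I$ lies in the left half of $J$. Write $a_i$ for $a_{\{i\}}$. Then $a_I$ is the average of the $a_i$ over $i\in I$. Define $s_j=N^{-1}\sum_{i\le j}a_i$. Completed blocks cancel, so

$$s_j=\frac jN\,e+\sum_{\ell<h}t_{\ell,j}\,u_{J_\ell(j)},\qquad0\le t_{\ell,j}\le2^{-\ell-1}. \tag{A.2}$$

Here $J_\ell(j)$ is the block of level $\ell$ containing $j$, and $t_{\ell,j}=0$ when $j$ is its last element. In particular, $s_0=0$ and $s_N=e$.

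If the $u_J$ were orthogonal, the $a_i$ would be orthogonal with squared norm $N$, as in the Haar basis. By (A.1) and (A.2), the failure of orthogonality changes $\langle a_I,s_j\rangle$ by at most $\delta$ for each block strictly containing $I$. Writing $\ell(I)$ for the level of $I$, we conclude that

$$\Big|\langle a_I,s_j\rangle-\frac{|I\cap[1,j]|}{|I|}\Big|\le\ell(I)\,\delta. \tag{A.3}$$

Set $a_{N+1}=\sqrt N\,e'$ and $s_{N+1}=s_N+a_{N+1}/N$. For all $i,j\le N+1$, the product $\langle a_i,s_j\rangle$ is then within $\theta/4$ of one if $i\le j$, and within $\theta/4$ of zero otherwise. Define

$$p_k=(1-\theta)s_k+\theta s_{k+1},\qquad\text{so that}\qquad Nv_k=(1-\theta)a_k+\theta a_{k+1}.$$

It follows that

$$\big|\langle Nv_k,p_k\rangle-(1-\theta+\theta^2)\big|\le\theta/4,\qquad\big|\langle Nv_k,p_{k-1}\rangle-(\theta-\theta^2)\big|\le\theta/4. \tag{A.4}$$

Subtracting gives $1-3\theta\le N\|v_k\|^2\le1$. Also $\|p_0\|=\|p_N-e\|=\theta/\sqrt N$, so $\|p_N-p_0\|\le1+\theta$.

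*The polytopes.* Let $Z_k$ consist of the points $z$ that satisfy the following conditions.

1. The components along $e$ and $e'$ lie in $[0,1]$. The array at level $\ell$ is nonnegative, with row sums at most $(2^\ell Q_\ell)^{-1/2}$.
2. $\langle u_I,z\rangle\le\delta$ for every block $I\subseteq[1,k]$ of level less than $h$.
3. $\langle a_I,z\rangle\ge1-\ell(I)\delta$ for every block $I\subseteq[1,k]$.
4. $\langle v_k,z-p_k\rangle\ge0$, if $k\ge1$.

Condition 1 gives $\|z\|^2\le2+\sum_\ell2^{-\ell}\le4$. By (A.1)–(A.3), every $s_j$ with $j\ge k$ satisfies conditions 1–3. Hence $p_k\in Z_k$.

For nesting, we need only check that $z\in Z_k$, with $k\ge2$, satisfies condition 4 for $k-1$. Condition 3 for the blocks $\{k-1\}$ and $\{k\}$ gives $\langle Nv_{k-1},z\rangle\ge1-\theta/4$. On the other hand, (A.4) gives $\langle Nv_{k-1},p_{k-1}\rangle\le1-\theta/2$. Thus $Z_k\subseteq Z_{k-1}$. All coefficients are rational and have polynomial encoding length, and (A.2) computes $p_k$.

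*Separation.* Check conditions 1 and 4 directly. For condition 2 we use the theorem of Guruswami and Sudan [13]: given a set $E$ of pairs from a finite field, all polynomials of degree at most $h$ whose graphs contain more than $\sqrt{h|E|}$ points of $E$ can be listed in time polynomial in $h$ and the size of the field.

Multiply the array of $z$ at level $\ell$ by $(2^\ell Q_\ell)^{1/2}$, so that its row sums are at most one. Then $\langle u_I,z\rangle$ is the average of the scaled entries over the graph of $\pi_I$. Let $E$ be the set of positions whose scaled entry is at least $\delta/2$, so that $|E|\le2Q_\ell/\delta$. If $\langle u_I,z\rangle>\delta$, the graph contains more than $\delta Q_\ell/2$ points of $E$. By the choice of $Q_\ell$, we have $\delta Q_\ell/2\ge\sqrt{h|E|}$. Every violated inequality in condition 2 can therefore be found in polynomial time.

Finally, suppose that conditions 1 and 2 hold. If $I'$ is a half of a block $I\subseteq[1,k]$, then $a_{I'}=a_I\pm u_I$ and $0\le\langle u_I,z\rangle\le\delta$. So condition 3 for $I$ implies condition 3 for $I'$. It suffices to check the maximal blocks in $[1,k]$, and there are at most $h$ of these. ∎
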